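# On the Optimality of Ridge among All Penalties in Linear Regression with an Unknown Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rotationally sparse linear regression, the signal is aligned with a few leading eigenvectors of the covariance matrix, and these eigenvectors are unknown. Ridge estimation needs a large eigenvalue gap in this setting, so it is natural to look for a better penalty. We show that there is none, convex or not, for any spectrum and any signal. For every data set and every penalty, penalized least squares in a uniformly random orthonormal basis has exactly the mean, and at least the covariance, of a ridge estimator with a random real tuning parameter. We then compare with ridge at a fixed nonnegative parameter. Up to terms of order $\sigma^2/n$, no penalty improves the in-sample error by more than a factor $1+o(1)$ for any design, or the out-sample error by more than an absolute constant for Gaussian designs with bounded signal-to-noise ratio. Hence the gap conditions known for ridge are necessary for all penalties, and all penalties saturate. In a spiked model, the lower bound survives any choice among exponentially many penalties, and every penalty can be inconsistent while one gradient step has error $O(1/n)$.

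## 1 Introduction

Penalized least squares is the standard way to fit an over-parameterized linear model, with the penalty chosen to express what is known about the signal. Liang and Tan (2024) studied a *rotationally sparse* setting, where the signal lies near the span of $d$ leading eigenvectors of the covariance matrix. They determined the gap between spiked and tail variances that ridge estimation needs to reach error $O(d/n)$, as a counterpart of the Lasso theory for direct sparsity. The required gap is large, and other estimators can be polynomially better than ridge (Wu et al., 2025). This leaves open whether ridge is the right penalty for the setting.

Let the observations be i.i.d. from
$$y_i=x_i^T\theta^*+\epsilon_i,\qquad i=1,\dots,n,$$
where $x_i$ has mean zero and covariance $\Sigma=\mathrm{Diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_1\ge\dots\ge\lambda_p>0$. The noise is independent of $x_i$, with mean zero and variance $\sigma^2>0$. Write $X\in\mathbb R^{n\times p}$, $Y$ and $\epsilon$ for the stacked variables, and $\hat\Sigma=X^TX/n$. A penalty $\Omega:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ defines
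$$\hat\theta_\Omega(X,Y)\in\operatorname*{argmin}_\theta\,\{L(\theta)+\Omega(\theta)\},\qquad L(\theta)=\tfrac1n\|Y-X\theta\|^2. \tag{1}$$
The ridge estimator $\hat\theta(\tau)$ corresponds to $\Omega(\theta)=\tau\|\theta\|^2$.

The model is written in the eigenbasis, which the statistician does not know. The observed design is $XU^T$ for an unknown orthogonal matrix $U$. Thus the covariance is $U\Sigma U^T$ and the coefficient vector is $U\theta^*$, and the signal keeps its alignment with the eigenvectors. Expressed in the eigenbasis, the estimator is
$$\hat\theta_U=U^T\hat\theta_\Omega(XU^T,Y)\in\operatorname*{argmin}_\theta\,\{L(\theta)+\Omega(U\theta)\}.$$
We consider two errors.

- Out-sample error: $\|\hat\theta_U-\theta^*\|_\Sigma^2$.
- In-sample error: $\|\hat\theta_U-\theta^*\|_{\hat\Sigma}^2$.

We take $U$ to be Haar distributed and independent of $(X,Y)$. A lower bound on the expected error then also holds for the worst orientation. For ridge, the errors do not depend on $U$, and we denote their expectations given $X$ by $\mathrm{MSE}_{\rm out}(\tau)$ and $\mathrm{MSE}_{\rm in}(\tau)$.

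**Our work.** Table 1 summarizes the results. None requires the penalty to be convex, separable or continuous.

*Table 1: Comparison of an arbitrary penalty with ridge.*

| Result | Data | Error | Ridge parameter | Comparison |
|---|---|---|---|---|
| Theorem 1 | any $(X,Y)$ | any quadratic | best real value | exact, factor 1 |
| Theorem 2 | Gaussian, any $(\Sigma,\theta^*)$ | out-sample | fixed, $\ge0$ | constant factor, plus $\sigma^2/n$ |
| Theorem 3 | any $X$, Gaussian noise | in-sample | fixed, $\ge0$ | factor $1-\eta$, plus $17\sigma^2/(\eta n)$ |
| Theorem 4 | Gaussian, one spike | out-sample | fixed, $\ge0$ | constant factor, exponential probability |

First, we prove an exact identity. The first two moments of $\hat\theta_U$ over $U$ are those of a mixture of ridge estimators plus mean-zero noise.

Second, we determine the best error order available to any penalty, instance by instance. The gap conditions of Liang and Tan (2024) and the saturation of ridge turn out to be limitations of penalization itself.

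Third, in a spiked model we show that the lower bound is not caused by rare orientations, and that it cannot be avoided by cross-validation.

These results do not follow from the usual invariance argument. Averaging an estimator over rotations gives an equivariant estimator, but equivariant estimators can be far better than ridge (Section 4.2). Averaging the penalty gives a radial penalty, but it changes the estimator in an uncontrolled way.

**Related works.** Bartlett et al. (2020), Tsigler and Bartlett (2023) and Liang and Tan (2024) give sharp bounds for ridge and min-norm interpolation. Wu et al. (2025) show that early-stopped gradient descent dominates ridge. Kim et al. (2026) show that principal component regression dominates monotone spectral filters. These comparisons do not cover general penalties.

Lower bounds for classes of penalties have been obtained under structural restrictions. Zhang, Wainwright and Jordan (2017) treat separable penalties on a worst-case design. Celentano and Montanari (2022) treat convex penalties with isotropic Gaussian designs. Tan, Yang and Rush (2026) treat separable convex penalties with rotationally invariant designs. Sekhari, Sridharan and Kale (2021) allow any regularizer, and construct a stochastic convex optimization problem on which it fails while stochastic gradient descent succeeds. Our bounds hold for least squares on each instance, and ridge attains them.

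When the signal is rotated independently of the design, ridge is essentially a Bayes estimator (see Dicker, 2016). That explanation is unavailable here, because signal and design rotate together.

## 2 Assumptions and notation

**Assumption 1 (Penalty).** The penalty is Borel measurable, the minimum in (1) is finite and attained, and $\hat\theta_\Omega$ is a measurable choice of minimizer. The penalty may depend on $(XX^T,Y)$, on $(\Sigma,\theta^*,\sigma)$, and on independent randomness. It does not depend on $U$.

Thus the penalty may be designed with full knowledge of the spectrum and of the signal's coordinates in the eigenbasis. Examples are the Lasso, SCAD, best subset selection, arbitrary constraints, and the penalty induced by weight decay in any reparameterization of $\theta$. Some restriction is necessary, since a penalty that depends freely on the observed data can reproduce any estimator. We condition on the independent randomness throughout.

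**Assumption 2 (Gaussian model).** (i) $\epsilon\sim N(0,\sigma^2I_n)$. (ii) $x_i\sim N(0,\Sigma)$.

For real $\tau$, a *ridge solution* $\hat\theta(\tau)$ is a vector in the row space of $X$ satisfying
$$(\hat\Sigma+\tau I)\theta=X^TY/n.$$
We set $\hat\theta(\infty)=0$. The solution exists and is unique unless $-\tau$ is a nonzero eigenvalue of $\hat\Sigma$. In that case it exists only if $X^TY$ is orthogonal to the eigenspace, which has probability zero under Assumption 2(i).

For $t>0$, define
$$\mathcal B(t)=\sum_j\frac{t^2\lambda_j\theta_j^{*2}}{(\lambda_j+t)^2},\qquad N(t)=\sum_j\frac{\lambda_j^2}{(\lambda_j+t)^2},\qquad \mathcal V(t)=\frac{\sigma^2N(t)}n .$$
Let $K_0$ be the absolute integer constant in Proposition 2, and put
$$\kappa=\frac1n\sum_{j>K_0n}\lambda_j,\qquad \rho=\inf_{t>\kappa}\{\mathcal B(t)+\mathcal V(t)\}.$$
Here $\kappa$ is the implicit regularization due to the tail variances. Since $\lambda^2/(\lambda+t)^2\le\min\{1,\lambda/t\}$,
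$$N(t)\le(K_0+1)n\qquad\text{for }t\ge\kappa. \tag{2}$$

**Notation.** We write $\|v\|_Q^2=v^TQv$. The symbols $E_U$ and $P_U$ refer to $U$ with $(X,Y)$ fixed. The projection onto $\ker X$ is $P_0$. The tail effective ranks are $r_d(\Sigma^k)=\sum_{j>d}\lambda_j^k/\lambda_{d+1}^k$ for $k=1,2$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute.

## 3 Main results

### 3.1 An exact representation

**Theorem 1 (Ridge representation of an arbitrary penalty).** *Fix any $(X,Y)$. Suppose that Assumption 1 holds and $E_U\|\hat\theta_U\|^2<\infty$. There exist at most $\operatorname{rank}(X)+1$ ridge solutions $\hat\theta(\tau_k)$ with $\tau_k\in\mathbb R\cup\{\infty\}$, weights $\pi_k>0$ summing to one, and a matrix $\Gamma\succeq0$ such that*
$$E_U\hat\theta_U=\sum_k\pi_k\hat\theta(\tau_k),\qquad E_U\hat\theta_U\hat\theta_U^T=\sum_k\pi_k\hat\theta(\tau_k)\hat\theta(\tau_k)^T+\Gamma .$$
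*Consequently, for every $\theta^*$ and every $Q\succeq0$,*
$$E_U\|\hat\theta_U-\theta^*\|_Q^2\ \ge\ \sum_k\pi_k\|\hat\theta(\tau_k)-\theta^*\|_Q^2\ \ge\ \inf_{\tau\in\mathbb R\cup\{\infty\}}\|\hat\theta(\tau)-\theta^*\|_Q^2 .$$

The mixture depends only on the data and the estimator. One randomized ridge rule therefore dominates the given penalty for out-sample, in-sample and estimation error at once. The $\tau_k$ may be negative and may depend on $Y$. The next two theorems remove both features.

### 3.2 Out-sample error

**Theorem 2 (Optimal out-sample error over all penalties).** *Suppose that Assumption 2 holds.*

*(i) For $\eta\in(0,1)$ there is $C_\eta$, depending only on $\eta$, with the following property. If $n\ge C_\eta$, then with probability at least $1-\eta$ over $(X,Y)$, every penalty satisfying Assumption 1 has*
$$E_U\|\hat\theta_U-\theta^*\|_\Sigma^2+\frac{\sigma^2}n\ \ge\ \frac{\rho}{C_\eta}.$$

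*(ii) If $\rho\le c\sigma^2$, some deterministic $\tau\in[0,\infty]$ has $\mathrm{MSE}_{\rm out}(\tau)\le C\rho$ with probability at least $1-Ce^{-cn}$. Without the condition on $\rho$, the same holds for ridge computed from $K_1n$ observations, where $K_1$ is an absolute constant.*

If $\|\theta^*\|_\Sigma^2\lesssim\sigma^2$, the condition in (ii) can also be dropped, because $\tau=\infty$ handles $\rho>c\sigma^2$. The term $\sigma^2/n$ in (i) is needed. For $p=1$ and $\lambda_1\theta^{*2}=\sigma^2$, the constraint $\theta\in\{\pm\theta^*\}$ gives exponentially small error.

**Corollary 1 (Gap conditions for every penalty).** *Under Assumption 2, suppose that $d\ll n$, $\sigma^2\asymp1$ and $\lambda_d^2\sum_{j\le d}\theta_j^{*2}/\lambda_j\asymp1$. Suppose that some sequence of penalties achieves $E\|\hat\theta_U-\theta^*\|_\Sigma^2=O(d/n)$.*

*(i) If $r_d(\Sigma^2)\gg d$, then $\dfrac{\lambda_{d+1}}{\lambda_d}\lesssim\sqrt{\dfrac dn}\sqrt{\dfrac d{r_d(\Sigma^2)}}$.*

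*(ii) If $r_d(\Sigma)\ge2K_0n$, then $\dfrac{\lambda_{d+1}}{\lambda_d}\lesssim\sqrt{\dfrac dn}\min\Big\{\sqrt{\dfrac d{r_d(\Sigma^2)}},\dfrac n{r_d(\Sigma)}\Big\}$.*

**Corollary 2 (Saturation of every penalty).** *Under Assumption 2, let $\lambda_j=j^{-a}$ for fixed $a>1$, and let $p\ge n$, $\sigma=1$ and $\theta^*=e_1$. For large $n$, every penalty has $E\|\hat\theta_U-\theta^*\|_\Sigma^2\gtrsim n^{-2a/(2a+1)}$.*

### 3.3 In-sample error

**Theorem 3 (Optimal in-sample error over all penalties).** *Fix any $X$. Suppose that Assumptions 1 and 2(i) hold and $E_U\|\hat\theta_U\|^2<\infty$ almost surely. For every $\eta\in(0,1)$,*
$$E\big[\|\hat\theta_U-\theta^*\|_{\hat\Sigma}^2\mid X\big]\ \ge\ (1-\eta)\inf_{\tau\in[0,\infty]}\mathrm{MSE}_{\rm in}(\tau)-\frac{17\sigma^2}{\eta n}.$$

Ridge is therefore optimal, including the leading constant, whenever its optimal in-sample error is much larger than $\sigma^2/n$.

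### 3.4 Data-driven choice of the penalty

Assumption 1 allows tuning based on $(XX^T,Y)$. Cross-validation of a non-invariant penalty also depends on $U$, so it calls for a bound that holds for almost all orientations. We prove one in the model
$$\Sigma=\mathrm{Diag}(\lambda,1,\dots,1),\quad\theta^*=e_1/\sqrt\lambda,\quad\sigma=1,\quad\lambda\ge1,\quad\gamma=p/n\ge1. \tag{3}$$
Here $\rho\asymp\rho_0+1/n$, where
$$\rho_0=\min\Big\{1,\ \frac{\sqrt\gamma}\lambda+\frac{\gamma^2}{\lambda^2}\Big\}.$$

**Theorem 4 (Exponential lower bound).** *Under Assumptions 1 and 2 in model (3),*
$$P\big(\|\hat\theta_U-\theta^*\|_\Sigma^2\le c\rho_0\big)\le Ce^{-cn\rho_0}.$$
*Hence any rule for choosing among $J$ penalties, even one that knows $U$, has error above $c\rho_0$ with probability at least $1-CJe^{-cn\rho_0}$.*

**Remark 1.** A penalty can be much worse than ridge. In model (3) with large $\gamma$, the $n$ largest squared coordinates of $Ue_1$ sum to $O(\gamma^{-1}\log\gamma)$ with high probability. An estimator with error at most $1/4$ has inner product at least $1/(2\sqrt\lambda)$ with $Ue_1$. If it has at most $n$ nonzero coordinates, as the Lasso does, then its squared norm, and hence its error, is $\gtrsim\gamma/(\lambda\log\gamma)$. For $p=n^2$ and $\lambda=n^{3/2}$ this is $n^{-1/2}/\log n$, whereas ridge attains $O(1/n)$.

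**Remark 2.** We do not prove that the constant in Theorem 2 can be taken to be $1+o(1)$. Nor do we prove an analogue of Theorem 4 for every spectrum.

## 4 Connection and comparison with existing results

### 4.1 Comparison with Liang and Tan (2024)

The conditions in Corollary 1 are those obtained for ridge in Corollaries 1 and 4 of Liang and Tan (2024). They work with sub-Gaussian covariates and one penalty. We work with Gaussian covariates and all penalties, and Theorem 2 needs neither a gap nor rotational sparsity. Theorem 3 transfers every lower bound on the optimal in-sample error of ridge to all penalties, with no assumption on the design.

### 4.2 Comparison with gradient methods

Wu et al. (2025) show that, at bounded signal-to-noise ratio, early-stopped gradient descent is within a constant factor of ridge on every instance and can be polynomially better. For Gaussian designs, Theorem 2 extends this comparison from ridge to every explicit penalty, up to the term $\sigma^2/n$. In Corollary 2, for example, the signal satisfies every source condition, so gradient descent attains $n^{-1+o(1)}$ by the rates collected in their paper. For ridge alone, saturation is known (Li, Zhang and Lin, 2023).

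The separation can be much larger. In model (3), one gradient step from zero gives the unbiased estimator $\tilde\theta=X^TY/(n\lambda)$. Since $\mathrm{Var}(x_iy_i)=2\Sigma+\Sigma\theta^*\theta^{*T}\Sigma$,
$$E\|\tilde\theta-\theta^*\|_\Sigma^2=\frac3n+\frac{2(p-1)}{n\lambda^2}.$$
For $p=n^2$ and $\lambda=n$, this is at most $5/n$. Yet $\rho_0=1$, so the best of $e^{cn}$ penalties is inconsistent. Freeman (2025) and Ranade and Sahai (2026) identified such regimes, where good prediction requires inflating the min-norm interpolator. Theorem 4 shows that no penalty reproduces this gain.

### 4.3 Comparison with asymptotic equivalences

The closest precedent for Theorem 1 that we know is the asymptotic equivalence of sketched ridge and ridge with a modified parameter (LeJeune et al., 2024). This concerns quadratic penalties on a random subspace. Resolvents of $\hat\Sigma$ also appear in the asymptotic analysis of separable convex penalties with rotationally invariant designs (Gerbelot, Abbara and Krzakala, 2020). Theorem 1 involves no limit and no condition on the form of the penalty.

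The linear algebra in its proof is a real symmetric version of the rank-one decomposition used by Rantzer (1996) for the Kalman–Yakubovich–Popov lemma. The proof of Theorem 3 uses the ordering of ridge smoothers, as in Kneip (1994).

## 5 Proofs of main results (Theorems 1–4)

We use three auxiliary propositions, proved in Section 6. We also use a standard consequence of Bernstein's inequality and a net argument (see Bartlett et al., 2020). For independent $z_j\sim N(0,I_n)$ and weights $w_j\ge0$, with probability at least $1-2e^{-n}$,
$$\Big\|\sum_jw_j(z_jz_j^T-I)\Big\|\le C\Big(\sqrt{n\textstyle\sum_jw_j^2}+n\max_jw_j\Big). \tag{4}$$

### 5.1 Proof of Theorem 1

Write $\nu=P_0\hat\theta_U$ and $\theta^\circ=\hat\theta_U-\nu$. Put
$$\xi=X^T(Y-X\theta^\circ)/n,\qquad M=E_U\,\xi\theta^{\circ T}.$$

**Proposition 1 (Moment conditions).** *Fix $(X,Y)$ and let Assumption 1 hold. Given $\theta^\circ$ and $\|\nu\|$, the vector $\nu$ is uniform on a sphere in $\ker X$. If $E_U\|\hat\theta_U\|^2<\infty$, then:*

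*(i) $E_U(\nu\mid\theta^\circ)=0$ and $E_U\nu\nu^T=s_0P_0$ for some $s_0\ge0$;*

*(ii) $M$ is symmetric;*

*(iii) if $\ker X\ne\{0\}$, then $M+s_0\hat\Sigma\succeq0$.*

Let $H\subset L^2(P_U)$ be spanned by the constant $1$ and the coordinates of $\theta^\circ$. Let $H_1$ be spanned by those coordinates alone. Then $\dim H\le\operatorname{rank}(X)+1$. Define maps $F,G:H_1\to\mathbb R^p$ by
$$Fh=E_U(\theta^\circ h),\qquad Gh=E_U(\xi h).$$
The map $F$ is injective and $GF^T=M$. By (ii), $GF^T=FG^T$.

Let $F^+$ be a left inverse of $F$ and put $T=F^+G$. Multiplying $GF^T=FG^T$ on the right by $(F^+)^T$ gives $G=FT^T$. Multiplying this on the left by $F^+$ gives $T=T^T$.

Take an orthonormal eigenbasis $(h_k)$ of $T$, with eigenvalues $\tau_k$. Complete it to an orthonormal basis of $H$, assigning $\tau_k=\infty$ to the added vector, if there is one. Put $c_k=E_Uh_k$ and $\theta_k=E_U(\theta^\circ h_k)$. For the added vector, $\theta_k=0$. For the others, the identity $Gh_k=\tau_kFh_k$ reads
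$$(\hat\Sigma+\tau_kI)\theta_k=c_kX^TY/n.$$
So $\theta_k/c_k$ is a ridge solution whenever $c_k\ne0$. Parseval's identity gives
$$\sum_kc_k^2=1,\qquad\sum_kc_k\theta_k=E_U\theta^\circ,\qquad\sum_k\theta_k\theta_k^T=E_U\theta^\circ\theta^{\circ T}.$$
With (i), the representation follows on taking $\pi_k=c_k^2$ for $c_k\ne0$ and $\Gamma=s_0P_0+\sum_{c_k=0}\theta_k\theta_k^T$. Expanding the square and using $\mathrm{Tr}(Q\Gamma)\ge0$ gives the inequality. ∎

### 5.2 Proof of Theorem 2

**Proposition 2 (Fitted values in the row space).** *Let Assumption 2(ii) hold and let $K_0$ be a sufficiently large absolute integer. With probability at least $1-Ce^{-cn}$, for all $\alpha\in\mathbb R^n$ and $\theta=X^T\alpha$,*
$$\|X(\theta-\theta^*)-n\kappa\alpha\|^2\le Cn\|\theta-\theta^*\|_\Sigma^2 .$$

**Lower bound.** Constants here may depend on $\eta$. All events involve only $(X,\epsilon)$, so they serve all penalties at once.

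Let $R=E_U\|\hat\theta_U-\theta^*\|_\Sigma^2$ and $R'=R+\sigma^2/n$. We may assume $R<\infty$, so Proposition 1 applies. We may also assume $\theta^*\ne0$, since otherwise $\rho=0$. By Proposition 1(i), and because $X$ has rank at most $n$,
$$R=E_U\|\theta^\circ-\theta^*\|_\Sigma^2+s_0\mathrm{Tr}(\Sigma P_0),\qquad\mathrm{Tr}(\Sigma P_0)\ge\sum_{j>n}\lambda_j\ge n\kappa. \tag{5}$$

Put $\zeta=\xi+\kappa\theta^\circ$. Writing $\theta^\circ=X^T\alpha$, we have $\zeta=X^T(\epsilon-e)/n$, where $e=X(\theta^\circ-\theta^*)-n\kappa\alpha$. Let $|\cdot|_U$ denote the norm of $L^2(P_U)$. By (5) and Proposition 2, every $v$ not depending on $U$ satisfies
$$|v^T\theta^\circ-v^T\theta^*|_U\le\|v\|_{\Sigma^{-1}}\sqrt R,\qquad|v^T\zeta-v^TX^T\epsilon/n|_U\lesssim\|v\|_{\hat\Sigma}\sqrt R. \tag{6}$$

We choose $t$ in one of two ways.

- Case A: if $\kappa>0$ and $\mathcal B(\kappa)\ge\mathcal V(\kappa)$, take $t=\kappa$.
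- Case B: otherwise, continuity gives $t>\kappa$ with $\mathcal B(t)=\mathcal V(t)$.

Write $B=\mathcal B(t)$. In both cases $\rho\le2B$, so it suffices to show $B\lesssim R'$.

Let $D=\Sigma(\Sigma+tI)^{-2}$ and $u=t^2D\theta^*$. Then
$$u^T\theta^*=B,\qquad\|u\|_{\Sigma^{-1}}^2\le B,\qquad\|u\|_\Sigma^2\le t^2B.$$
By Markov's inequality, with probability at least $1-\eta/4$,
$$\|u\|_{\hat\Sigma}^2\lesssim t^2B,\qquad(u^TX^T\epsilon/n)^2\lesssim t^2B\sigma^2/n. \tag{7}$$
Then (6) gives
$$|u^T\theta^\circ-B|_U\le\sqrt{BR},\qquad|u^T\zeta|_U\lesssim t\sqrt{BR'}. \tag{8}$$

*Case A.* Since $\kappa>0$, we have $p>n$. Proposition 1(iii) gives
$$\kappa|u^T\theta^\circ|_U^2\le E_U(u^T\zeta)(u^T\theta^\circ)+s_0\|u\|_{\hat\Sigma}^2 .$$
Apply $xy\le x^2/(2\kappa)+\kappa y^2/2$ to the expectation, and use (5), (7) and (8):
$$|u^T\theta^\circ|_U^2\le\frac{|u^T\zeta|_U^2}{\kappa^2}+\frac{2s_0\|u\|_{\hat\Sigma}^2}\kappa\lesssim BR'+s_0\kappa B\lesssim BR'.$$
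The first bound in (8) now gives $B\lesssim\sqrt{BR'}$, as required.

*Case B.* If $N(t)\le64/\eta$, then $B=\mathcal V(t)\lesssim\sigma^2/n$ and we are done. Otherwise let $w=DX^T\epsilon/n$. Write the columns of $X$ as $\sqrt{\lambda_j}z_j$, and put
$$\ell_j=\frac{\lambda_j^2}{(\lambda_j+t)^2},\qquad S=\sum_j\ell_jz_jz_j^T.$$
Then $Xw=S\epsilon/n$ and $E\,\mathrm{Tr}(S^2)=nN(t)^2+n(n+1)\sum_j\ell_j^2$. By (2),
$$E\|w\|_{\hat\Sigma}^2=\frac{\sigma^2E\,\mathrm{Tr}(S^2)}{n^3}\lesssim B,\qquad E\|w\|_{\Sigma^{-1}}^2=\frac{\sigma^2}n\sum_j\frac{\lambda_j^2}{(\lambda_j+t)^4}\le\frac B{t^2}.$$
By Markov's inequality, both bounds hold without expectations, up to constants, with probability at least $1-\eta/4$.

Next,
$$\hat V:=w^TX^T\epsilon/n=\frac{\|\epsilon\|^2}{n^2}\sum_j\ell_j\Big(\frac{z_j^T\epsilon}{\|\epsilon\|}\Big)^2 .$$
The sum has mean $N(t)$ and variance at most $2N(t)$. Chebyshev's inequality therefore gives $\hat V\ge B/4$ with probability at least $1-\eta/4$, for large $n$.

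Since $w^T\theta^*=u^TX^T\epsilon/(nt^2)$, (6) and (7) yield
$$|w^T\zeta-\hat V|_U\lesssim\sqrt{BR},\qquad|w^T\theta^\circ|_U\lesssim\sqrt{BR'}/t. \tag{9}$$
By Proposition 1(ii), the matrix $E_U\zeta\theta^{\circ T}$ is symmetric. Hence
$$E_U(w^T\zeta)(u^T\theta^\circ)=E_U(u^T\zeta)(w^T\theta^\circ).$$
By (8) and (9), the right side is at most $CBR'$. The left side is at least
$$\hat V(B-\sqrt{BR})-CB\sqrt{BR}-CBR.$$
If $R\le B/4$, it follows that $B^2\lesssim B\sqrt{BR}+BR'$. In either case $B\lesssim R'$. Taking $n$ large enough that Proposition 2 fails with probability at most $\eta/4$ proves (i).

**Upper bound.** We use the following bound of Tsigler and Bartlett (2023), for a Gaussian design with $n'$ observations and $\tau>0$. Suppose that $n'\tau I+\sum_{j>k}\lambda_jz_jz_j^T$ has condition number at most $L_0$ with probability $1-\delta$, and that $k\le n'/C$, where $C$ depends only on $L_0$. Put $\tilde\tau=\tau+\sum_{j>k}\lambda_j/n'$. Then, with probability at least $1-\delta-Ce^{-n'/C}$,
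$$\mathrm{MSE}_{\rm out}(\tau)\le C\Big\{\tilde\tau^2\sum_{j\le k}\frac{\theta_j^{*2}}{\lambda_j}+\sum_{j>k}\lambda_j\theta_j^{*2}+\frac{\sigma^2}{n'}\Big(k+\sum_{j>k}\frac{\lambda_j^2}{\tilde\tau^2}\Big)\Big\}.$$

If $\theta^*=0$, take $\tau=\infty$. Otherwise choose $t>\kappa$ with $\mathcal B(t)+\mathcal V(t)\le2\rho$, and set $\tau=t$ and $k=\#\{j:\lambda_j>t\}$. Then $\sum_{j>k}\lambda_j\le(K_0+1)nt$. For $n'\ge n$, it follows that $\tilde\tau\asymp t$, and (4) bounds the condition number by an absolute constant. The displayed bound is thus $\lesssim\mathcal B(t)+\mathcal V(t)$.

Finally, $k\le4N(t)\le\min\{8n\rho/\sigma^2,\,4(K_0+1)n\}$. So the condition on $k$ holds with $n'=n$ if $\rho\le c\sigma^2$, and it always holds with $n'=K_1n$. ∎

**Proof of Corollary 1.** Theorem 2(i) with $\eta=1/2$ gives some $t>\kappa$ with $\mathcal B(t)\lesssim d/n$ and $N(t)\lesssim d$. Since $\mathcal B(t)\gtrsim\min\{1,t^2/\lambda_d^2\}$, we have $t\lesssim\lambda_d\sqrt{d/n}$.

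In case (i), $N(\lambda_{d+1})\ge r_d(\Sigma^2)/4\gg d$, so $t>\lambda_{d+1}$. In case (ii),
$$t>\kappa\ge\frac{\lambda_{d+1}r_d(\Sigma)}{2n}\ge\lambda_{d+1}.$$
In both cases $d\gtrsim N(t)\ge\lambda_{d+1}^2r_d(\Sigma^2)/(4t^2)$. Combining the upper and lower bounds on $t$ proves the claims. ∎

**Proof of Corollary 2.** Let $t_0=n^{-a/(2a+1)}$. For $t\ge t_0$, $\mathcal B(t)\ge t_0^2/4$. For $t\le t_0$, $\mathcal V(t)\ge\lfloor t_0^{-1/a}\rfloor/(4n)\gtrsim t_0^2$. Hence $\rho\gtrsim t_0^2\gg1/n$, and Theorem 2(i) applies. ∎

### 5.3 Proof of Theorem 3

Let $a_1\ge a_2\ge\dots$ be the positive eigenvalues of $XX^T/n$. In corresponding orthonormal eigenvectors, let $f_i$, $\varepsilon_i$ and $\hat f_i$ be the coordinates of $X\theta^*$, $\epsilon$ and $X\hat\theta(\tau)$. For real $\tau$, the ridge equation gives
$$(a_i+\tau)(\hat f_i-f_i)=a_i\varepsilon_i-\tau f_i.$$
Put $h_i=a_i/(a_i+|\tau|)$ and $g_i=1-h_i$. Since $|a_i+\tau|\le a_i+|\tau|$ and $h_ig_i=g_i-g_i^2$,
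$$n\|\hat\theta(\tau)-\theta^*\|_{\hat\Sigma}^2\ge\sum_i(h_i^2\varepsilon_i^2+g_i^2f_i^2)-2\sum_{l=1}^2\Big|\sum_ig_i^lf_i\varepsilon_i\Big| .$$
This also holds for $\tau=\infty$. Moreover, $n\,\mathrm{MSE}_{\rm in}(|\tau|)=\sum_i(\sigma^2h_i^2+g_i^2f_i^2)$.

The $h_i^2$ decrease in $i$ and lie in $[0,1]$. Summation by parts therefore gives
$$n\|\hat\theta(\tau)-\theta^*\|_{\hat\Sigma}^2\ge(1-\eta)\,n\,\mathrm{MSE}_{\rm in}(|\tau|)-Z_0-Z_1-Z_2, \tag{10}$$
where, with $y_l(\tau)=(g_i^lf_i)_i$ for $l=1,2$,
$$Z_0=\max_{k\ge0}\sum_{i\le k}\{(1-\eta)\sigma^2-\varepsilon_i^2\},\qquad Z_l=\sup_{\tau\ge0}\Big\{2|y_l(\tau)^T\varepsilon|-\frac\eta2\|y_l(\tau)\|^2\Big\}.$$

A random walk whose i.i.d. increments have mean $-\mu<0$ and variance $v$ has expected maximum at most $v/(2\mu)$ (Kingman, 1962). Hence $EZ_0\le\sigma^2/\eta$.

Each coordinate of $y_l(\tau)$ has a fixed sign and increases in absolute value. So for $\tau<\tau'$,
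$$\|y_l(\tau')-y_l(\tau)\|^2\le\|y_l(\tau')\|^2-\|y_l(\tau)\|^2.$$
Of two Gaussian processes with equal means, the one with smaller increment variances has the smaller expected supremum (Sudakov–Fernique; see Vitale, 2000). Compare with a Brownian motion $\mathsf W$ at time $\|y_l(\tau)\|^2$, once for each sign:
$$EZ_l\le2E\sup_{s\ge0}\Big(2\sigma\mathsf W_s-\frac{\eta s}2\Big)=\frac{8\sigma^2}\eta .$$
Now take the infimum over $\tau$ in (10), apply Theorem 1 with $Q=\hat\Sigma$, and take expectations. ∎

### 5.4 Proof of Theorem 4

**Proposition 3 (Improving rotations).** *Fix $(X,Y)$ and let Assumption 1 hold. Let $V\in SO(p)$ and $\delta>0$. Let $\mathcal G$ be a Borel set such that*
$$L(\theta')<L(\theta)\quad\text{whenever }\theta\in\mathcal G\text{ and }\|\theta'-V\theta\|\le\delta\|\theta\|.$$
*Then $P_U(\hat\theta_U\in\mathcal G)\le Ce^{-cp\delta^2}$.*

We construct such rotations for the set of accurate vectors. Fix a large absolute $\gamma_0\ge4$ and distinguish two cases.

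- Case I: $\lambda\ge(\gamma/\gamma_0)^{3/2}$. Put $q=\sqrt\gamma/\lambda$. Then $\gamma q\lesssim1$ and $\gamma/\lambda\lesssim\sqrt q$.
- Case II: $\lambda<(\gamma/\gamma_0)^{3/2}$, which forces $\gamma>\gamma_0$. Put $q=\min\{1,\gamma^2/\lambda^2\}$.

In both cases $\rho_0\lesssim q\lesssim1$ and $1/\lambda\le q\le\gamma/\lambda$. We shall choose a small constant $\beta$ and then a smaller constant $\omega$. Implicit constants depend on neither. Put $\delta=\omega\sqrt{q/\gamma}$, so that $p\delta^2=\omega^2nq$.

**Events for the data.** Write $X=(\sqrt\lambda z,W)$. Let $\langle x,y\rangle_n=x^Ty/n$, with norm $\|\cdot\|_n$. With probability at least $1-Ce^{-c\omega^2nq}$,
$$\|z\|_n,\|\epsilon\|_n\le2,\qquad|\langle z,\epsilon\rangle_n|\le\omega\sqrt q,\qquad\|W\|\le3\sqrt p,\qquad\|W^T\epsilon\|\ge\tfrac12\sqrt{np}.$$
When $\gamma>\gamma_0$, (4) lets us add the condition $\|WW^T/p-I\|\le C/\sqrt\gamma\le1/2$. Fix such data.

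**Accurate vectors.** Suppose that $\theta=(\theta_1,\theta_T)$ satisfies $\|\theta-\theta^*\|_\Sigma^2\le\omega^2q$, and put $a=\sqrt\lambda\theta_1$. Then
$$|a-1|\le\omega\sqrt q\le\tfrac12,\qquad\|\theta_T\|\le\omega\sqrt q,\qquad\|\theta\|\le2\sqrt q.$$
The residual is $r=Y-X\theta=\epsilon+(1-a)z-W\theta_T$. For another vector $\theta'$, put $h=\sqrt\lambda(\theta_1'-\theta_1)$ and $f=W(\theta_T'-\theta_T)$. Then
$$L(\theta')-L(\theta)\le-2h\langle z,r\rangle_n-2\langle r,f\rangle_n+8h^2+2\|f\|_n^2. \tag{11}$$
Moving $\theta'$ by at most $\delta\|\theta\|\le2\omega q/\sqrt\gamma$ changes $h$ by at most $2\omega\sqrt q$. It changes $f$ by at most $6\omega q$ in $\|\cdot\|_n$.

**The null space.** Suppose that $\gamma>\gamma_0$. Fix an $n$-dimensional subspace $\mathcal N\subset\{0\}\times\ker W$ and a unit vector $w_0\in\mathcal N$. Define also
$$v_0=\big(1,-\sqrt\lambda\,W^T(WW^T)^{-1}z\big),\qquad\|v_0\|^2\le1+8\lambda/\gamma.$$
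All of these lie in $\ker X$. By Proposition 1 and concentration on the sphere, outside an event of probability $Ce^{-c\omega^2nq}$ the vector $\theta=\hat\theta_U$ satisfies
$$|v_0^T\theta|\le\delta\|v_0\|\|\theta\|,\qquad|w_0^T\theta|\le\delta\|\theta\|,\qquad\|P_{\mathcal N}\theta\|\lesssim\|\theta\|/\sqrt\gamma. \tag{12}$$
We restrict attention to accurate vectors satisfying (12). We have
$$\frac\gamma{\sqrt\lambda}v_0^T\theta=\frac{\gamma a}\lambda-\langle z,p(WW^T)^{-1}W\theta_T\rangle_n .$$
The absolute value of the left side is at most $2\omega q\sqrt{\gamma/\lambda+8}\lesssim\omega(\sqrt q+\gamma/\lambda)$. Replacing $p(WW^T)^{-1}$ by $I$ changes the right side by $O(\omega\sqrt q)$. Substituting into the formula for $r$ gives
$$\Big|\langle z,r\rangle_n+\frac\gamma\lambda\Big|\lesssim\omega\Big(\sqrt q+\frac\gamma\lambda\Big). \tag{13}$$

**Case I.** Here $|\langle z,r\rangle_n|\lesssim\sqrt q$. This follows from (13) if $\gamma>\gamma_0$, and directly from the formula for $r$ otherwise.

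Let $w=W^T\epsilon/\|W^T\epsilon\|$. Since $\|r-\epsilon\|_n\lesssim\omega\sqrt{\gamma q}\lesssim\omega$, for small $\omega$ we have
$$\|r\|_n\le3,\qquad\langle r,Ww\rangle_n\ge\sqrt\gamma/4.$$
Let $V$ rotate $e_1$ towards $(0,w)$ by the angle $\phi=\beta/\sqrt\lambda$, and put $x=w^T\theta_T$. For $\theta'=V\theta$,
$$h=a(\cos\phi-1)-\sqrt\lambda\,x\sin\phi,\qquad f=\{\theta_1\sin\phi+x(\cos\phi-1)\}Ww.$$
The coefficient in braces lies in $[\beta/(8\lambda),2\beta/\lambda]$. Hence
$$|h|\lesssim(\beta^2+\omega)\sqrt q,\qquad\|f\|_n\le6\beta q,\qquad\langle r,f\rangle_n\ge\beta q/32.$$
For every $\theta'$ within $\delta\|\theta\|$ of $V\theta$, (11) now gives
$$L(\theta')-L(\theta)\le-\beta q/16+C(\beta^2+\omega)q<0.$$

**Case II.** Here (13) gives $\langle z,r\rangle_n\le-\sqrt q/2$. We use two rotations.

First let $V$ consist of $n$ planar rotations by $\pi/2$ that exchange $\{0\}\times\operatorname{row}(W)$ with $\mathcal N$. Then $(V\theta)_1=\theta_1$, and by (12),
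$$\|W(V\theta)_T\|_n\le3\sqrt\gamma\,\|P_{\mathcal N}\theta\|\lesssim1.$$
So $L(\theta')\le K^2$ for all $\theta'$ within $\delta\|\theta\|$ of $V\theta$, where $K$ is absolute. This rotation serves all $\theta$ with $\|r\|_n>K$.

For $\|r\|_n\le K$, let $V$ rotate $e_1$ towards $w_0$ by the angle $\phi$ with $1-\cos\phi=\beta\sqrt q$. Take $\omega\le\beta/16$. By (12) and $Xw_0=0$, every $\theta'$ within $\delta\|\theta\|$ of $V\theta$ has
$$-2\beta\sqrt q\le h\le-\beta\sqrt q/4,\qquad\|f\|_n\le6\omega q.$$
By (11),
$$L(\theta')-L(\theta)\le-\beta q/4+C(\beta^2+\omega)q<0.$$

In each case, at most two applications of Proposition 3 cover the remaining accurate vectors. Adding the probabilities of the exceptional events proves the first claim. The second follows by a union bound. ∎

## 6 Proofs of auxiliary results (Propositions 1–3)

Let
$$m(U)=\min_\theta\{L(\theta)+\Omega(U\theta)\}.$$
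For orthogonal $U$ and $U'$, the vector $\theta'=U'^TU\hat\theta_U$ satisfies $\Omega(U'\theta')=\Omega(U\hat\theta_U)$. Therefore
$$m(U')-m(U)\le L(U'^TU\hat\theta_U)-L(\hat\theta_U). \tag{14}$$
The penalty does not appear on the right side, which is why no regularity is needed.

### 6.1 Proof of Proposition 1

If an orthogonal matrix $V$ fixes the row space of $X$ pointwise, then $XV=X$, so $\hat\theta_{UV^T}=V\hat\theta_U$. Since $UV^T$ is Haar distributed, $V\hat\theta_U$ has the law of $\hat\theta_U$. This proves the uniformity statement and (i).

Now let $V$ be any orthogonal matrix, and put $\Delta=m(UV^T)-m(U)$. The two terms have the same law, so clipping both to $[-K,K]$ gives a difference with mean zero. As $K\to\infty$, the positive and negative parts of this difference increase to $\Delta_+$ and $\Delta_-$. Hence $E_U\Delta_+=E_U\Delta_-$, and both are finite by (14). Taking expectations in (14) gives
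$$E_UL(V\hat\theta_U)\ge E_UL(\hat\theta_U)\qquad\text{for every orthogonal }V. \tag{15}$$

Note that $\nabla L(\hat\theta_U)=-2\xi$, and that $E_U\xi\hat\theta_U^T=M$ by (i). Take $V=e^{sA}$ with $A$ skew-symmetric. By (15), the derivative at $s=0$ vanishes, so $E_U\xi^TA\hat\theta_U=0$. Since $A$ is arbitrary, (ii) follows.

For the reflection $V=I-2vv^T$ with $\|v\|=1$, (15) reads
$$v^TMv+(v^T\hat\Sigma v)\,E_U(v^T\hat\theta_U)^2\ge0.$$
Take $v=u_0\cos\phi+u\sin\phi$, with unit vectors $u_0\in\ker X$ and $u\in\operatorname{row}(X)$. Both $M$ and $\hat\Sigma$ are symmetric and vanish on $\ker X$. Dividing by $\sin^2\phi$ and letting $\phi\to0$ gives $u^TMu+s_0u^T\hat\Sigma u\ge0$, which is (iii). ∎

### 6.2 Proof of Proposition 2

Write the columns of $X$ as $\sqrt{\lambda_j}z_j$, and let $k=K_0n$. For $\theta=X^T\alpha$, put
$$g_j=\sqrt{\lambda_j}(\theta_j-\theta_j^*)=\lambda_jz_j^T\alpha-\sqrt{\lambda_j}\theta_j^*.$$
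Then $X(\theta-\theta^*)=\sum_jg_jz_j$ and $\|\theta-\theta^*\|_\Sigma=\|g\|$. By (4), $\|\sum_{j\le k}g_jz_j\|^2\lesssim n\|g\|^2$ for all $g$. This settles the case $p\le k$, where $\kappa=0$.

For $p>k$, put
$$\mu_j=\min\{\lambda_j,\lambda_k\},\qquad b_j=\mu_j\theta_j^*/\sqrt{\lambda_j},\qquad\Lambda=\sum_j\mu_j^2\ge K_0n\lambda_k^2.$$
Since $\mu_j\le\lambda_j$,
$$\|g\|^2\ge\sum_j(\mu_jz_j^T\alpha-b_j)^2=\alpha^T\Big(\sum_j\mu_j^2z_jz_j^T\Big)\alpha-2\alpha^T\sum_j\mu_jb_jz_j+\|b\|^2 .$$
By (4) and Gaussian concentration, with probability at least $1-Ce^{-cn}$,
$$\Big\|\sum_j\mu_j^2z_jz_j^T-\Lambda I\Big\|\le\frac{C\Lambda}{\sqrt{K_0}},\qquad\Big\|\sum_j\mu_jb_jz_j\Big\|\le2\sqrt n\,\lambda_k\|b\|\le2\sqrt{\frac\Lambda{K_0}}\,\|b\|,$$
where $C$ does not depend on $K_0$. For $K_0$ large enough, it follows that
$$\|g\|^2\ge\tfrac12(\Lambda\|\alpha\|^2+\|b\|^2)\qquad\text{for all }\alpha. \tag{16}$$

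Now decompose
$$X(\theta-\theta^*)-n\kappa\alpha=\sum_{j\le k}g_jz_j+\sum_{j>k}\lambda_j(z_jz_j^T-I)\alpha-\sum_{j>k}b_jz_j .$$
With probability at least $1-Ce^{-cn}$, (4) and Gaussian concentration bound the squared norms of the three terms by $Cn\|g\|^2$, $Cn\Lambda\|\alpha\|^2$ and $4n\|b\|^2$. Together with (16), this proves the claim. ∎

### 6.3 Proof of Proposition 3

We use concentration of Haar measure (Gromov and Milman, 1983; Meckes, 2019). If two Borel subsets of one component of the orthogonal group are at Frobenius distance at least $\delta$, the product of their probabilities is at most $Ce^{-cp\delta^2}$.

Condition on $\det U$. Suppose that $\mathcal E=\{U:\hat\theta_U\in\mathcal G\}$ has probability $\pi>0$, and let $m_0$ be a median of $m(U)$ given $\mathcal E$. The sets
$$\mathcal E_+=\mathcal E\cap\{m\ge m_0\},\qquad\mathcal E_-=\mathcal E\cap\{m\le m_0\}$$
each have probability at least $\pi/2$. So does $\mathcal E_-V^T$.

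Let $U\in\mathcal E_-$ and $\|U'-UV^T\|_F\le\delta$. Then $\|U'^TU\hat\theta_U-V\hat\theta_U\|\le\delta\|\hat\theta_U\|$. By the hypothesis and (14), $m(U')<m(U)\le m_0$, so $U'\notin\mathcal E_+$. Thus $\mathcal E_+$ and $\mathcal E_-V^T$ are at distance at least $\delta$, and $\pi^2/4\le Ce^{-cp\delta^2}$. ∎
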